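\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\tA}{\widetilde A}
\newcommand{\bM}{\overline M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\triu}{triu}

\title{Slow Global Convergence of Triangularized Orthogonalization-free
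Method for Nearly Frobenius Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows how slowly the triangularized orthogonalization-free method
(TriOFM) can converge when the Frobenius norm in its objective
$\fnorm{A+XX^\top}^2$, $X\in\mathbb R^{n\times p}$, is replaced by a nearby
Euclidean norm. We use a small fixed stepsize, exact arithmetic, and initial
columns drawn uniformly from the unit ball. If the two norms agree on rank-one
matrices, each column solves a deflated eigenvalue problem. When these problems
have eigengap $\gamma$ and uniformly negative lowest eigenvalues, we prove
convergence with high probability in time $O(\gamma^{-p}\log\gamma^{-1})$ for
fixed $n$ and $p$. The exponent $p$ is attained by norms arbitrarily close to
the Frobenius norm. Without the rank-one condition, we construct examples with
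$n=p=2k+1$ on which TriOFM still converges almost surely to the scaled
eigenvectors of $A$, but with high probability takes a time that is a tower of
$k$ exponentials. Gradient descent minimizes the same objectives in logarithmic
time. The lower bounds do not cover the Frobenius norm itself.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Orthogonalization-free methods (OFMs) compute the low-lying eigenspace of a
large symmetric matrix $A\in\mathbb R^{n\times n}$ by unconstrained
minimization, for instance of $\fnorm{A+XX^\top}^2$ over
$X\in\mathbb R^{n\times p}$. They are used in electronic structure calculations,
where orthogonalizing the iterates is expensive. The triangularized variant
(TriOFM) of Gao, Li and Lu~\cite{GLL20} updates each column as though the later
columns were absent. It therefore finds individual eigenvectors instead of an
arbitrary basis of their span.

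In~\cite{GLL21}, the same authors prove that TriOFM converges from almost every
initial point in a large domain. Their proof is an induction over columns. Once
the earlier columns have converged, the next one performs a noisy descent on a
single-column objective. They argue that this proof should carry over to other
objectives, and they do not expect a global rate to be provable. They also
identify the delicate point of the induction: the earlier columns might steer a
later one into the null set from which it converges to a saddle.

We ask how far such a convergence theorem can be made quantitative. We change
the objective as little as possible, keeping the residual and perturbing only
the norm:
\begin{equation}\label{eq:obj}
    f(X)=\fnorm{R}^2+\langle R,\calE(R)\rangle,\qquad R=A+XX^\top .
\end{equation}
Here $\calE$ is a small self-adjoint operator on symmetric matrices.
Equivalently, $f$ is a matrix sensing objective whose restricted isometry
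constant is at most $\norm{\calE}$ at every rank. In our examples, the earlier
columns almost never put a later one on the bad null set. They do push it
extremely close, and the resulting delays compound from column to column.

\subsection{Related Work}

The local linear convergence of TriOFM is proved in~\cite{GLL20}, which leaves
open the question of where else triangularization can be applied. The global
result in~\cite{GLL21} uses the stable manifold theorem, as in~\cite{Lee19},
and gives no iteration count. Triangular updates also appear in Sanger's
rule~\cite{Sanger89} and in EigenGame. For the latter, a rate is given
in~\cite{Gemp21} for columns computed one after another, and asymptotic
convergence of a simultaneous version is shown in~\cite{Gemp22}. Liao, Su and
Kyrillidis~\cite{Liao25} obtain additive delays for parallel deflation, assuming
that the single-vector solver contracts from every starting point. That
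assumption excludes the slow escape studied here.

For gradient descent, matrix sensing with a small isometry constant is a
standard example of a benign landscape~\cite{BNS16}, and the matrix square root
problem is solved at a global linear rate~\cite{Jain17}. The closest lower bound
is due to Du et al.~\cite{Du17}. They join quadratic pieces by splines to make
gradient descent visit a chain of saddles. While the iterate waits at one
saddle, it approaches the stable manifold of the next, so the waiting time is
multiplied at each saddle. Our examples use this mechanism. Other slow examples
are known in the plane~\cite{Zuo20}, for deep linear networks~\cite{Shamir19},
and for softmax policy gradient~\cite{LWCC23}. In all of these, the gradient
method itself is slow. In our full-rank examples it is fast, and the delay is
caused by triangularization.

Our upper bound adapts two known tools: the angle estimate for the noisy power
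method~\cite{HP14}, also used in~\cite{GLL21}, and the two-trajectory argument
of Jin et al.~\cite{Jin17}, which shows that the points stuck near a saddle form
a thin set.

\subsection{Our Contributions}

We normalize $\norm A\le1$ and assume $\norm\calE\le1/(50n)$. The stepsize is
any fixed $\alpha\le1/(50p)$, and the initial columns are independent and
uniform in the unit ball. After $t$ iterations, we call $\alpha t$ the
\emph{time}. All time bounds below hold with high probability.

First, we consider norms that agree with the Frobenius norm on rank-one
matrices. For these, every single-column objective has exactly the form used
in~\cite{GLL21}. Suppose that the deflated matrices have lowest eigenvalue at
most $-1/4$ and eigengap at least $\gamma$. Theorem~\ref{thm:upper} shows that
linear convergence starts by time $(Cnp/\gamma)^p$, up to a logarithm.
Theorem~\ref{thm:lower} gives examples with $n=2p+1$ that need time
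$(\mathrm{poly}(p)\,\gamma)^{-p}$. Thus the worst-case exponent of $1/\gamma$ is
exactly $p$, in every neighborhood of the Frobenius norm. Merely staggering the
starting times of the columns reduces the upper bound to $p/\gamma$, up to a
logarithm.

Second, we drop the rank-one condition. Theorem~\ref{thm:lower} then gives
examples with $n=2k+1$ in which $A$ has condition number at most two and inverse
polynomial eigengaps. For $k\le p\le n$, TriOFM converges almost surely to the
same scaled eigenvectors as in~\cite{GLL21}, but its convergence time is at
least a tower of $k$ exponentials. For $p=n$, gradient descent with the same
objective, stepsize and initialization reaches $f\le\varepsilon$ in time
$O(\log(n/\varepsilon))$; see Proposition~\ref{prop:ofm}.

The upper bound includes $\calE=0$. The lower bounds need $\calE\ne0$, although
$\calE$ may be arbitrarily small.

\subsection{Organization}

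Section~\ref{sec:preliminary} describes TriOFM for the objective
\eqref{eq:obj}. Section~\ref{sec:analysis} constructs the examples and derives
the upper and lower bounds from several lemmas. These lemmas are proved in
Section~\ref{sec:proofs}. The appendices treat boundedness of the iterates and
the comparison with gradient descent.

\section{TriOFM Revisit}
\label{sec:preliminary}

Table~\ref{tab:notations} collects our notation. Unmarked norms are Euclidean
norms or the induced operator norms, and $\calE$ acts on symmetric matrices with
the Frobenius inner product.

\begin{table}[ht]
\centering
\begin{tabular}{lp{0.68\textwidth}}
\toprule
Notation & Explanation\\
\midrule
$n$, $p$ & Matrix size and number of columns, with $n\ge2$ and $p\le n$.\\
$\lambda_i$, $u_i$ & Eigenvalues of $A$ in increasing order, and unit
eigenvectors.\\
$\calL$ & The operator $R\mapsto R+\calE(R)$.\\
$M(P)$ & The matrix $-\calL(A+P)$.\\
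\midrule
$x_i^{(t)}$, $X_i^{(t)}$ & Column $i$, and columns $1$ to $i$, of the iterate
$X^{(t)}$.\\
$\alpha$ & Fixed stepsize.\\
$\Pi$, $\Pi^\perp$ & Orthogonal projectors onto a subspace $\calU$ and onto
$\calU^\perp$.\\
$\exp^{\circ j}$ & The exponential function composed with itself $j$ times.\\
$C$ & A sufficiently large absolute constant, which may vary.\\
\bottomrule
\end{tabular}
\caption{Notations.}
\label{tab:notations}
\end{table}

The objective \eqref{eq:obj} is defined for any number of columns, and
$\nabla f(X)=4\calL(A+XX^\top)X$. Absorbing the factor $4$ into the stepsize,
OFM is the gradient descent
\begin{equation}\label{eq:ofm}
    X^{(t+1)}=X^{(t)}-\alpha\,\calL\big(A+X^{(t)}(X^{(t)})^\top\big)X^{(t)} .
\end{equation}
TriOFM gives column $i$ the update that it would receive in the $i$-column
problem:
\begin{equation}\label{eq:triofm}
    x_i^{(t+1)}=x_i^{(t)}
    -\alpha\,\calL\big(A+X_i^{(t)}(X_i^{(t)})^\top\big)x_i^{(t)},
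    \qquad i=1,\dots,p .
\end{equation}
For $\calE=0$ this is the iteration
$X\mapsto X-\alpha(AX+X\triu(X^\top X))$ of~\cite{GLL20,GLL21}.

We call $\calE$ \emph{rank-one exact} if
$\langle xx^\top,\calE(xx^\top)\rangle=0$ for all $x$. Differentiating this
identity gives $\calE(xx^\top)x=0$. As a function of $x_i$, the value $f(X_i)$
is then $\fnorm{\tA+x_ix_i^\top}^2$ plus a constant, where
$\tA=\calL(A+X_{i-1}X_{i-1}^\top)$. The expected limit is defined recursively.

\begin{definition}\label{def:gap}
Let $\calE$ be rank-one exact. Given $x_1^*,\dots,x_{i-1}^*$, put
$\tA_i=\calL\big(A+\sum_{j<i}x_j^*(x_j^*)^\top\big)$. Let $x_i^*$ be a lowest
eigenvector of $\tA_i$, scaled so that $-\norm{x_i^*}^2$ is its eigenvalue. The
problem has \emph{gap} $\gamma$ if, for each $i\le p$, this eigenvalue is at
most $-1/4$ and lies at least $\gamma$ below the other $n-1$ eigenvalues.
\end{definition}

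We write $\calX^*=\{(\pm x_1^*,\dots,\pm x_p^*)\}$, and $\fnorm{X-\calX^*}$ for
the distance to this set. For $\calE=0$ we have $x_i^*=\sqrt{-\lambda_i}\,u_i$.

Every operator for which we analyze TriOFM satisfies
\[
    \calE(xx^\top)x=-D(x)x,\qquad
    D(x)=\diag\big(\kappa_l(e_l^\top x)^2\big)_{l=1}^n,\qquad
    0\le\kappa_l\le\kappa,
\]
where the $e_l$ are the coordinate vectors. The rank-one exact case is
$\kappa=0$. Column $i$ then obeys $x^{(t+1)}=\Phi_t(x^{(t)})$, with
\begin{equation}\label{eq:column}
    \Phi_t(x)=x+\alpha\big(M_t+D(x)-\norm x^2I\big)x,\qquad
    M_t=M\big(X_{i-1}^{(t)}(X_{i-1}^{(t)})^\top\big).
\end{equation}
The sequence $M_t$ depends only on the earlier columns.

\section{Convergence Time of TriOFM}
\label{sec:analysis}

We begin with the intuition. Suppose that the first $i-1$ columns settle at time
$S$. During this time, column $i$ can move to within $e^{-cS}$ of the stable
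manifold of a saddle. A volume estimate shows that it is unlikely to come much
closer. If the saddle repels at rate $\gamma$, leaving takes a time of order
$S/\gamma$, so each column can multiply the convergence time by $1/\gamma$. If
the repelling force is only cubic, leaving takes a time exponential in $S$, and
the repetition produces a tower. Our examples realize both scenarios from a
random start.

\begin{assumption}\label{assump:init}
We have $\norm A\le1$, $\norm\calE\le1/(50n)$ and $0<\alpha\le1/(50p)$. The
columns of $X^{(0)}$ are independent and uniformly distributed in the unit ball
of $\mathbb R^n$.
\end{assumption}

\subsection{Upper bound}

Lemma~\ref{lem:bounded}, proved in Appendix~\ref{app:bounded}, confines the
iterates. Lemma~\ref{lem:lock}, proved in Section~\ref{sec:prooflock}, describes
one column after the earlier ones have settled. It drives both the upper and the
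lower bound.

\begin{lemma}\label{lem:bounded}
Under Assumption~\ref{assump:init}, let all columns of $X$ have norm at most
$2$. Then $\norm{\calE(A+X_iX_i^\top)}\le0.1$ for $0\le i\le p$, and all columns
still have norm at most $2$ after one step of \eqref{eq:ofm} or
\eqref{eq:triofm}. In particular, $M_t\preceq1.1I$, $\norm{M_t}\le4p-2$, and
$\Phi_t$ preserves the ball of radius $2$.
\end{lemma}

\begin{definition}\label{def:dominate}
Let $1/4\le m\le2$, $0<8\nu\le g\le1/8$ and $\kappa\le g/1000$. Let $\calU$ be a
nonzero subspace whose projector $\Pi$ commutes with every $D(x)$. We say that
$\calU$ \emph{dominates} on $[S,T]$ at level $m$ if, whenever
$S\le\alpha t\le T$, we have $M_t=\bM_t+E_t$, where $\bM_t$ is symmetric,
commutes with $\Pi$, and
\[
    \bM_t\succeq mI\ \text{ on }\calU,\qquad
    \bM_t\preceq(m-g)I\ \text{ on }\calU^\perp,\qquad
    \norm{E_t}\le e^{-\nu(\alpha t-S)} .
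\]
We allow $S<0$ and $T=\infty$. The domination is \emph{flat} if
$\bM_t+D(x)=mI$ on $\calU$ for all $x$. The column is \emph{locked} on $[S',T]$
if, whenever $S'\le\alpha t\le T$,
\[
    \norm{\Pi^\perp x^{(t)}}\le e^{-\nu(\alpha t-S')},\qquad
    \sqrt m-\norm{\Pi x^{(t)}}\le e^{-\nu(\alpha t-S')} .
\]
In the flat case, the second bound is required for the absolute value.
\end{definition}

Both properties are preserved when $S$ or $S'$ is increased.

\begin{lemma}\label{lem:lock}
There is an absolute constant $C_0\ge1$ with the following property. Under
Assumption~\ref{assump:init}, condition on the earlier columns and suppose that
$\calU$ dominates on $[S,T]$. For $0<\beta\le1/2$, put
\begin{equation}\label{eq:S0}
    S_0=\frac1\nu\log\frac n{\beta\nu}.
\end{equation}
With probability at least $1-\beta$, the column is locked on $[S',T]$, where
\begin{enumerate}
\item[(i)] $S'=C_0npS/g$, provided that $S\ge S_0$;
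\item[(ii)] $S'=\alpha t_1+C_0S_0$, provided that the column is held at its
initial value until a fixed step $t_1$ with $\alpha t_1\ge S+2S_0$.
\end{enumerate}
\end{lemma}

We will also use that, for vectors of norm at most $2$,
\begin{equation}\label{eq:lip}
    \Big\|M\Big(\sum_jx_jx_j^\top\Big)-M\Big(\sum_jy_jy_j^\top\Big)\Big\|
    \le8\sum_j\norm{x_j-y_j},
\end{equation}
which follows from $\norm\calL\le2$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{assump:init}, let $\calE$ be rank-one exact, let the
problem have gap $\gamma\in(0,1/8]$, and let $0<\eta\le1/2$. With probability at
least $1-\eta$, TriOFM satisfies
\[
    \fnorm{X^{(t)}-\calX^*}\le e^{-\gamma(\alpha t-S_*)/8}
    \quad\text{for all }\alpha t\ge S_*,\qquad
    S_*=\Big(\frac{Cnp}\gamma\Big)^p\log\frac n{\eta\gamma}.
\]
If column $i$ is instead held at its initial value until step
$(i-1)\lceil\Delta/\alpha\rceil$, where
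$\Delta=C\gamma^{-1}\log(n/(\eta\gamma))$, the same holds with $S_*=4p\Delta$.
\end{theorem}

\begin{proof}
Take $g=\gamma$, $\nu=\gamma/8$ and $\beta=\eta/p$. We construct increasing
times $S_i$ such that, outside an event of probability $i\beta$,
\[
    \min_\pm\norm{x_j^{(t)}\pm x_j^*}\le2e^{-\nu(\alpha t-S_i)}
    \qquad(j\le i,\ \alpha t\ge S_i).
\]
For column $i$, use $\bM_t=-\tA_i$, $\calU=\spn(x_i^*)$ and $m=\norm{x_i^*}^2$.
Applying Lemma~\ref{lem:bounded} inductively to the $x_j^*$ gives $m\le1.1$.
This choice is flat, so locking implies the displayed estimate.

For $i=1$ we have $E_t=0$. Lemma~\ref{lem:lock}(ii), with $t_1=0$ and $S=-2S_0$,
gives $S_1=C_0S_0$. For $i>1$, \eqref{eq:lip} gives
$\norm{E_t}\le16p\,e^{-\nu(\alpha t-S_{i-1})}$. Since $e^{\nu S_0}\ge64n$, the
subspace $\calU$ dominates on $[S_{i-1}+S_0,\infty)$. By
Lemma~\ref{lem:lock}(i), we may take $S_i=2C_0npS_{i-1}/\gamma$. For the
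staggered iteration, choose the constant so that $\Delta\ge(C_0+3)S_0$. Then
Lemma~\ref{lem:lock}(ii) applies to every column and gives
$S_i=\alpha(i-1)\lceil\Delta/\alpha\rceil+C_0S_0\le2i\Delta$.

In both cases,
$\fnorm{X^{(t)}-\calX^*}\le2\sqrt p\,e^{-\nu(\alpha t-S_p)}
\le e^{-\nu(\alpha t-2S_p)}$ for $\alpha t\ge S_p$, and $2S_p\le S_*$.
\end{proof}

\subsection{The examples}
\label{sec:example}

Fix $k\ge2$, $0<\eta\le1/2$ and $\sigma\in\{0,1\}$. Let $n=2k+1$, and name the
coordinate vectors $a_1,\dots,a_k,b_1,\dots,b_k,w$. We use these names as matrix
indices too. The plane $\calC_j=\spn(a_j,b_j)$ contains the \emph{target} $a_j$
and the \emph{decoy} $b_j$ of column $j$. Set
\begin{equation}\label{eq:scales}
    \delta_1=\frac\eta{1000n^2},\quad
    \delta_2=\frac{\delta_1}{10k},\quad
    \delta_3=\frac{\delta_2}{10},\quad
    g=\frac{\delta_3\eta^2}{200},\quad
    0<\gamma\le\frac g{2000},
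\end{equation}
and $h_j=1-j\delta_2$ for $1\le j\le k$. With the conventions $h_{k+1}=0$ and
$\mu_{b_0}=0$, define $A=-\diag(\mu)$ by
\[
    \mu_{a_j}=h_j,\qquad
    \mu_{b_j}=(1-\delta_1)h_j-\delta_3h_{j+1}-\gamma,\qquad
    \mu_w=\tfrac12 .
\]
Let $V$ be the symmetric matrix with entries
\begin{gather*}
    V_{a_jb_j}=\delta_1,\qquad V_{b_ja_{j+1}}=\delta_3\quad(j<k),\\
    V_{a_jw}=-2\big(\delta_1\mu_{b_j}+\delta_3\mu_{b_{j-1}}\big),\qquad
    V_{a_ja_j}=-\sigma\gamma/h_j,
\end{gather*}
and zeros elsewhere. Define the self-adjoint operator $\calE$ by
\begin{equation}\label{eq:E}
    \calE(R)_{uu}=\sum_vV_{uv}R_{vv},\qquad
    \calE(R)_{uv}=-V_{uv}R_{uv}\quad(u\ne v).
\end{equation}
Its quadratic form is
\[
    \langle R,\calE(R)\rangle
    =\sum_{u\ne v}V_{uv}\big(R_{uu}R_{vv}-R_{uv}^2\big)+\sum_uV_{uu}R_{uu}^2 .
\]
The first sum has the form of a Hartree--Fock interaction energy and vanishes on
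rank-one matrices. Hence \eqref{eq:column} holds with
$\kappa_{a_j}=\sigma\gamma/h_j\le2\gamma\le g/1000$ and all other $\kappa_l=0$.
For $\sigma=0$, the operator is rank-one exact.

The coupling $\delta_1$ keeps later columns out of an occupied plane, and the
spacing $\delta_2$ sends column $j$ to $\calC_j$. Through $\delta_3$, a column
sitting at its decoy makes the next column prefer its own decoy. The coordinate
$w$ cancels the bias of these couplings, so that the limit consists of the
correctly scaled eigenvectors of $A$. For both values of $\sigma$, we write
$x_i^*=\sqrt{-\lambda_i}\,u_i$ and
$M_i^*=M\big(\sum_{j<i}x_j^*(x_j^*)^\top\big)$.

The next three lemmas are proved in Section~\ref{sec:proofs}.
Lemma~\ref{lem:blocks} computes the matrices seen by each column,
Lemma~\ref{lem:exit} bounds the speed at which a decoy is left, and
Lemma~\ref{lem:as} shows that it is eventually left even when $\sigma=1$.

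\begin{lemma}\label{lem:blocks}
The examples have the following properties.
\begin{enumerate}
\item[(i)] $\norm\calE\le\eta/(50n)$. The eigenvalues of $A$ lie in $[-1,-1/2]$
and are $\delta_2/2$-separated, with eigenvectors $a_1,\dots,a_k,b_1,\dots,b_k,w$
in this order.
\item[(ii)] Let $i\le k$ and $P=\sum_{j<i}y_jy_j^\top$, where $y_j\in\calC_j$
and $1/2\le\norm{y_j}^2\le4$. Then $M(P)$ preserves $\calC_i$, is at most
$(h_i-\delta_2)I$ on $\calC_i^\perp$, and in the basis $a_i,b_i$ of $\calC_i$
equals
\[
    \diag\big(h_i-\sigma\gamma-\delta_3(b_{i-1}^\top y_{i-1})^2,\ h_i-\gamma\big).
\]
The $\delta_3$ term is absent for $i=1$.
\item[(iii)] For $i>k$, the matrix $M_i^*$ is diagonal. Its entry at $u_i$ is
$-\lambda_i$ and exceeds its other diagonal entries by at least $\delta_2/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:exit}
Under Assumption~\ref{assump:init}, consider a column $i\le k$ in the examples.
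Suppose that $M_t=M(P_t)+E_t$ for all $t\ge t_*$, with $P_t$ as in
Lemma~\ref{lem:blocks}(ii) and $\norm{E_t}\le1$. Let $\tau_t$ be the tangent of
the angle between $x_i^{(t)}$ and $\spn(b_i)$, and suppose that
\[
    \tau_{t_*}+8\alpha\sum_{t\ge t_*}\norm{E_t}\le\zeta,\qquad0<\zeta\le\tfrac19 .
\]
Then $\tau_t\le\sqrt\zeta$ for all $t\ge t_*$ such that
\[
    \alpha t\le\frac{\log(1/\zeta)}{4\gamma}\quad\text{if }\sigma=0,\qquad
    \alpha t\le\frac1{144\gamma\zeta^2}\quad\text{if }\sigma=1 .
\]
\end{lemma}

\begin{lemma}\label{lem:as}
Under Assumption~\ref{assump:init}, TriOFM converges almost surely to $\calX^*$
in the example with $\sigma=1$.
\end{lemma}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_1$ with the following property. Let $k\ge2$,
$0<\eta\le1/2$, $Q=(k/\eta)^{C_1}$ and $0<\gamma\le1/Q$. The examples of
Section~\ref{sec:example} satisfy $\norm\calE\le\eta/(50n)$, and the eigenvalues
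of $A$ lie in $[-1,-1/2]$ and are $1/Q$-separated. Let $k\le p\le n=2k+1$, and
let $\alpha$ and $X^{(0)}$ be as in Assumption~\ref{assump:init}.
\begin{enumerate}
\item[(i)] TriOFM converges almost surely to
$\calX^*=\{(\pm\sqrt{-\lambda_1}\,u_1,\dots,\pm\sqrt{-\lambda_p}\,u_p)\}$. For
$\sigma=0$, the operator $\calE$ is rank-one exact and the problem has gap
$\gamma$.
\item[(ii)] Put
\[
    T=\Big(\frac1{Q\gamma}\Big)^k\quad\text{if }\sigma=0,\qquad
    T=\exp^{\circ(k-1)}\Big(\frac1{Q\gamma}\Big)\quad\text{if }\sigma=1 .
\]
With probability at least $1-\eta$, we have $\fnorm{X^{(t)}-\calX^*}\ge\eta/10$
whenever $\alpha t\le T$, and
\[
    \fnorm{X^{(t)}-\calX^*}\ge\frac12,\qquad f(X^{(t)})\ge\frac1Q
    \qquad\text{whenever }Q\le\alpha t\le T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu=g/8$ and $\beta=\eta/(4k)$, and let $S_0$ be given by \eqref{eq:S0}.
Put $K=2C_0n^2/g$ and $S_i=K^iS_0$. The numbers $1/\nu$, $K$ and $S_0$ do not
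depend on $\gamma$ and are bounded by fixed powers of $k/\eta$. We choose $C_1$
so that
\begin{equation}\label{eq:Q}
    Q\ge\max\big\{80K^2S_0/\nu,\ 8/\delta_1^2\big\}.
\end{equation}
Then \eqref{eq:scales} holds, and Lemma~\ref{lem:blocks}(i) gives the claims
about $A$ and $\calE$.

Let $\sigma=0$. Lemma~\ref{lem:blocks}(ii), with $y_j=\sqrt{h_j}\,a_j$, shows
that for $i\le k$ the top eigenpair of $M_i^*$ is $(h_i,a_i)$ and its next
eigenvalue is $h_i-\gamma$. Together with Lemma~\ref{lem:blocks}(iii), this shows
that Definition~\ref{def:gap} produces the vectors $\sqrt{-\lambda_i}\,u_i$,
with gap $\gamma$. Theorem~\ref{thm:upper}, with failure probability tending to
zero, gives almost sure convergence. For $\sigma=1$, use Lemma~\ref{lem:as}.
This proves (i).

For (ii), define
\[
    T_1=\frac1{20\gamma},\qquad
    T_i=\begin{cases}
    \nu T_{i-1}/(8\gamma),&\sigma=0,\\
    e^{\nu T_{i-1}}/\nu,&\sigma=1.
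    \end{cases}
\]
By \eqref{eq:Q}, we have $T_1\ge4S_2$, $\nu/(8\gamma)\ge K$ and $\nu T_1\ge2K$.
Since $e^s\ge Ks$ for $s\ge2K$, both cases give $T_i\ge KT_{i-1}$. Hence
\begin{equation}\label{eq:overlap}
    T_{i-1}\ge4S_i\qquad(2\le i\le k).
\end{equation}
Also $T_k\ge T$, because $\nu/20\ge1/Q$.

Let $y_i^{(t)}$ be the projection of $x_i^{(t)}$ onto $\calC_i$, and put
$\psi_i(t)=\frac\nu ne^{-\nu(\alpha t-S_i)}$. Since $e^{-\nu S_0}\le\nu/n$ and
$S_i/2\ge S_0$,
\begin{equation}\label{eq:half}
    e^{-\nu(\alpha t-S_i/2)}\le\psi_i(t).
\end{equation}
We prove by induction on $i\le k$ that, outside an event of probability
$\eta/2+2i\beta$, the following hold for $i$ and all smaller indices:
\begin{align}
    &\norm{x_i^{(t)}-y_i^{(t)}}\le\psi_i(t),\quad
    \norm{y_i^{(t)}}^2\ge h_i-\delta_2
    &&\text{for }\alpha t\ge S_i,\label{eq:inplane}\\
    &|b_i^\top x_i^{(t)}|\ge\eta/10
    &&\text{for }S_i\le\alpha t\le T_i.\label{eq:trapped}
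\end{align}

\emph{Step 1: column $i$ enters its plane.} Condition on earlier columns that
satisfy these statements. For $\alpha t\ge S_{i-1}$, let
$P_t=\sum_{j<i}y_j^{(t)}(y_j^{(t)})^\top$, $\bM_t=M(P_t)$ and $E_t=M_t-\bM_t$.
By \eqref{eq:lip} and \eqref{eq:half},
\begin{equation}\label{eq:Et}
    \norm{E_t}\le8k\,\psi_{i-1}(t)\le e^{-\nu(\alpha t-S_{i-1})}\le\psi_i(t).
\end{equation}
Since $\gamma+4\delta_3\le\delta_2/2$ and $g\le\delta_2/2$,
Lemma~\ref{lem:blocks}(ii) shows that $\calC_i$ dominates on $[S_{i-1},\infty)$
at level $h_i-\delta_2/2$. By Lemma~\ref{lem:lock}(i), the column is locked on
$[S_i/2,\infty)$, except with probability $\beta$. Together with
\eqref{eq:half} and $2\nu/n\le\delta_2/2$, this gives \eqref{eq:inplane}.

\emph{Step 2: the first column turns slowly.} Put
$\rho_t=|a_1^\top x_1^{(t)}|/|b_1^\top x_1^{(t)}|$. The initial direction in
$\calC_1$ is uniform, so $\rho_0\le2/\eta$ except with probability $\eta/2$. For
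$i=1$ the matrix $M_t$ is diagonal. The multiplier of the $b_1$ coordinate is at
least $0.9$, and that of the $a_1$ coordinate exceeds it by at most
$8\alpha\gamma$. Thus
\begin{equation}\label{eq:cone}
    \rho_t\le\rho_0e^{10\gamma\alpha t}\le4/\eta\qquad(\alpha t\le T_1).
\end{equation}
With \eqref{eq:inplane}, this gives $(b_1^\top x_1^{(t)})^2\ge\eta^2/34$ for
$S_1\le\alpha t\le T_1$, proving \eqref{eq:trapped} for $i=1$.

\emph{Step 3: later columns are driven to their decoys.} Let $i\ge2$. For
$S_{i-1}\le\alpha t\le T_{i-1}$, statement \eqref{eq:trapped} for column $i-1$
shows that the $a_i$ entry of $\bM_t$ is at most
\[
    h_i-\delta_3\eta^2/100=h_i-2g\le(h_i-\gamma)-g .
\]
Therefore $\spn(b_i)$ dominates on $[S_{i-1},T_{i-1}]$ at level $h_i-\gamma$.
Let $\tau_t$ be as in Lemma~\ref{lem:exit}. A second application of
Lemma~\ref{lem:lock}(i) gives, except with probability $\beta$,
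\[
    \tau_t\le2\psi_i(t)\le\nu\qquad(S_i\le\alpha t\le T_{i-1}).
\]

\emph{Step 4: they leave slowly.} Put $t_*=\lfloor T_{i-1}/\alpha\rfloor$ and
$\zeta=e^{-\nu T_{i-1}/2}$. By \eqref{eq:overlap}, we have $\sqrt\zeta\le\nu/n$
and $\alpha t_*-S_i\ge\frac34T_{i-1}-1$. Summing \eqref{eq:Et} and using
$n\ge5$,
\[
    \tau_{t_*}+8\alpha\sum_{t\ge t_*}\norm{E_t}
    \le\Big(2+\frac{16}\nu\Big)\psi_i(t_*)
    \le4e^{-\nu(\alpha t_*-S_i)}\le5\zeta^{3/2}\le\zeta .
\]
Since $144\gamma\le\nu$, Lemma~\ref{lem:exit} extends the bound $\tau_t\le\nu$
to all of $S_i\le\alpha t\le T_i$. On this interval, \eqref{eq:inplane} yields
\begin{equation}\label{eq:decoy}
    (b_i^\top x_i^{(t)})^2\ge\frac{h_i-\delta_2}{1+\nu^2}\ge h_i-2\delta_2 .
\end{equation}
This implies \eqref{eq:trapped} and completes the induction. The total failure
probability is at most $\eta$.

By \eqref{eq:overlap}, the intervals $[S_i,T_i]$, $2\le i\le k$, cover
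$[S_2,T_k]$. On the $i$-th interval, \eqref{eq:decoy} gives
$\fnorm{X^{(t)}-\calX^*}\ge1/2$, since $x_i^*\perp b_i$. It also gives
\[
    \big(A+X^{(t)}(X^{(t)})^\top\big)_{b_ib_i}
    \ge h_i-2\delta_2-(1-\delta_1)h_i\ge\delta_1/2,
\]
so $f(X^{(t)})\ge\delta_1^2/8\ge1/Q$. For $\alpha t\le T_1$, \eqref{eq:cone}
shows that either $|b_1^\top x_1^{(t)}|\ge\eta/10$ or
$|a_1^\top x_1^{(t)}|\le0.4$. In both cases the distance to $\calX^*$ is at least
$\eta/10$. Since $S_2\le\min\{Q,T_1\}$, the theorem follows.
\end{proof}

Take $\sigma=0$ and $p=k$, fix $k$ and $\eta$, and let $\gamma\to0$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} then match up to a factor of order
$\log(1/\gamma)$. If instead $\gamma=Q^{-2}$ and $\eta$ is fixed, all scales in
the examples are inverse polynomial in $k$. The lower bound becomes
$e^{\Omega(k\log k)}$ for $\sigma=0$, and at least $\exp^{\circ k}(1)$ for
$\sigma=1$. These bounds apply to every stepsize allowed in~\cite{GLL21},
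because its condition $\alpha\le1/(30\cdot4^{p-1}\norm A)$ implies
$\alpha\le1/(50p)$ in our examples.

The last result shows that, for $p=n$, the examples are easy without
triangularization. It is proved in Appendix~\ref{app:ofm}.

\begin{proposition}\label{prop:ofm}
Under Assumption~\ref{assump:init}, let $p=n$ and $A\preceq-\frac12I$, and let
$0<\eta,\varepsilon\le1/2$. With probability at least $1-\eta$, the iteration
\eqref{eq:ofm} satisfies $f(X^{(t)})\le\varepsilon$ whenever
$\alpha t\ge C\log(n/(\eta\varepsilon))$.
\end{proposition}

\begin{remark}
We do not claim that Theorem~\ref{thm:upper} is sharp for $\calE=0$. In that
case the continuous-time flow has solutions $e^{-sA}X(0)B(s)$ with $B(s)$ upper
triangular and invertible, so its nested column spaces follow subspace
iteration. Theorem~\ref{thm:lower} shows that a better exponent for $\calE=0$
cannot extend to any neighborhood of $\calE=0$. Our lower bounds concern exact
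arithmetic, and we do not analyze rounding errors or added noise.
\end{remark}

\section{Proofs of Lemmas}
\label{sec:proofs}

Throughout this section, a tilde marks a quantity after one step. We use
Lemma~\ref{lem:bounded} and $\alpha\le1/(50p)$ without further comment. Let
$v_n$ be the volume of the unit ball in $\mathbb R^n$. The ball contains a double
cone over its equator, so $v_{n-1}\le nv_n/2$. Hence, for a unit vector $u$ and
$x$ uniform in the ball,
\begin{equation}\label{eq:slab}
    \Pr\big(|u^\top x|<\omega\big)\le n\omega .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lock}}
\label{sec:prooflock}

We first show that a column with a visible component in $\calU$ becomes locked.
We then bound the probability that no such component appears. Write
$\tau=\norm{\Pi^\perp x}/\norm{\Pi x}$.

\begin{lemma}\label{lem:angle}
Let $\norm x\le2$, $\Pi x\ne0$ and $M_t=\bM+E$, with $\bM$ symmetric,
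$\norm E\le\xi\le1$ and $\xi(1+\tau)\le2$. Suppose that $\bM+D(x)$ commutes with
$\Pi$, is at least $mI$ on $\calU$, and is at most $(m+d)I$ on $\calU^\perp$,
where $1/4\le m\le2$ and $d\in\mathbb R$. Then, for some $c'\in[1/2,2]$,
\[
    \widetilde\tau\le\tau+\frac\alpha{c'}\big(d\tau+\xi(1+\tau)^2\big).
\]
\end{lemma}

\begin{proof}
Put $c=1+\alpha(m-\norm x^2)\in[0.9,1.1]$. The matrix
$I+\alpha(\bM+D(x)-\norm x^2I)$ is positive definite, at least $cI$ on $\calU$,
and at most $(c+\alpha d)I$ on $\calU^\perp$. Also
$\norm{Ex}\le\xi(1+\tau)\norm{\Pi x}$. Therefore
\[
    \widetilde\tau\le
    \frac{(c+\alpha d)\tau+\alpha\xi(1+\tau)}{c-\alpha\xi(1+\tau)} .
\]
This is the claim, with $c'$ equal to the denominator.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $0<\omega\le1$ and $\norm{\Pi x^{(t_1)}}\ge\omega$. Suppose that $\calU$
dominates on $[\alpha t_1,T]$ with the stronger bound
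$\norm{E_t}\le\xi_t:=\frac{g\omega}{40}e^{-\nu\alpha(t-t_1)}$. Then the column is
locked on $[\alpha t_1+C\nu^{-1}\log(2/\omega),T]$.
\end{lemma}

\begin{proof}
All estimates below concern $t\ge t_1$ with $\alpha t\le T$. We claim that
$\tau_t\le\overline\tau_t:=(2/\omega)e^{-\nu\alpha(t-t_1)}$. This holds at
$t_1$. If it holds at $t$, then $\xi_t(2+\tau_t)\le g/4$, so
$\xi_t(1+\tau_t)^2\le\xi_t+g\tau_t/4$. Since $0\preceq D(x)\preceq4\kappa I$,
Lemma~\ref{lem:angle} applies with $d=-3g/4$ and gives
\[
    \tau_{t+1}\le(1-\alpha g/4)\tau_t+2\alpha\xi_t
    \le(1-\alpha g/8)\overline\tau_t\le\overline\tau_{t+1}.
\]

Next consider the length $r_t=\norm{\Pi x^{(t)}}$. We have
\begin{equation}\label{eq:length}
    r_{t+1}\ge r_t\big(1+\alpha(m-r_t^2-\chi_t)\big),\qquad
    \chi_t:=\norm{\Pi^\perp x^{(t)}}^2+\xi_t(1+\tau_t)\le5\overline\tau_t .
\end{equation}
In the flat case, the reverse inequality holds with $+\chi_t$ in place of
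$-\chi_t$. The factor in \eqref{eq:length} is at least
$1-4\alpha\ge e^{-5\alpha}$. Let $t_2$ be the first step with
$5\overline\tau_{t_2}\le1/8$, and put $\Delta_1=\alpha(t_2-t_1)$. Then
$\Delta_1\le\nu^{-1}\log(80/\omega)+1$ and $r_{t_2}\ge\omega e^{-5\Delta_1}$.

Put $\ell=\sqrt m/r-1$. If $\widetilde r=r(1+\alpha(m-r^2+\chi))$ with
$|\chi|\le1/8$, then
\[
    \widetilde\ell=
    \frac{\big(1-\alpha r(r+\sqrt m)\big)\ell-\alpha\chi}
    {1+\alpha(m-r^2+\chi)} .
\]
The coefficient of $\ell$ lies in $[0,1-\alpha/10]$, because $m+\chi\ge1/8$. Let
$L_t=\max\{\ell_t,0\}$, or $L_t=|\ell_t|$ in the flat case. For $t\ge t_2$, we
obtain $L_{t+1}\le(1-\alpha/10)L_t+2\alpha\chi_t$, where
$\chi_t\le\frac18e^{-\nu\alpha(t-t_2)}$. Since $\nu\le1/64$, induction gives
\[
    L_t\le\frac{2e^{5\Delta_1}}\omega\,e^{-\alpha(t-t_2)/10}
    +3e^{-\nu\alpha(t-t_2)} .
\]
Put $\Delta_2=10\log(2e^{5\Delta_1}/\omega)$. For
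$\alpha t\ge\alpha t_2+\Delta_2$, the right side is at most
$4e^{-\nu(\alpha t-\alpha t_2-\Delta_2)}$. Finally, $\sqrt m-r=r\ell$, $r\le2$
and $\norm{\Pi^\perp x}\le2\tau$. The column is therefore locked from time
$\alpha t_2+\Delta_2+\nu^{-1}\log8$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:escape}
Given the earlier columns, $x^{(t)}$ has a density bounded by
$e^{28np\alpha t}/v_n$. Suppose in addition that $\calU$ dominates on
$[\alpha t_0,\alpha t'']$ with $\norm{E_t}\le g/100$, and that
$t':=t_0+\lceil32/(\alpha g)\rceil\le t''$. Then
\[
    \Pr\big(\norm{\Pi x^{(t)}}<g/100\text{ for }t_0\le t\le t''\big)
    \le\exp\big(28np\alpha t'+2n-\alpha g(t''-t')/8\big).
\]
\end{lemma}

\begin{proof}
The Jacobian of $\Phi_t$ is the symmetric matrix
\begin{equation}\label{eq:jac}
    I+\alpha\big(M_t+3D(x)-\norm x^2I-2xx^\top\big).
\end{equation}
On the ball of radius $2$, its eigenvalues are at least
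$1-14p\alpha\ge e^{-28p\alpha}$. Thus $\Phi_t$ is injective on this convex set,
and the density bound follows by a change of variables.

Consider an orbit in the stated event. Its component $z=\norm{\Pi^\perp x}$
satisfies
\[
    \widetilde z\le\big(1+\alpha(m-\tfrac78g-z^2)\big)z+\alpha g/50 .
\]
The right side is increasing on $[0,2]$. Put $z_*=(m-5g/8)^{1/2}\ge0.4$. For
$z\ge z_*$, the right side is at most $z-\alpha g/16$. Hence $z\le z_*$ for
$t'\le t\le t''$. During these steps, the orbit stays in the convex set
\[
    \calK=\big\{x:\ \norm{\Pi x}\le g/100,\ \norm x^2\le m-g/2\big\}.
\]

For $x\in\calK$, write \eqref{eq:jac} as $J+\alpha F$, where
\[
    J=I+\alpha\big(\bM_t-\norm x^2I-2\Pi^\perp xx^\top\Pi^\perp\big),\qquad
    \norm F\le\frac g{100}+12\kappa+\frac{8g}{100}\le\frac g8 .
\]
Let $v$ be the difference of two points in $\calK$. Averaging along the segment
between them gives $\widetilde v=(\overline J+\alpha\overline F)v$ with
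$\norm{\overline F}\le g/8$. The matrix $\overline J$ commutes with $\Pi$. For
some $c\ge1+\alpha g/2$, it is at least $cI$ on $\calU$ and lies between $0$ and
$(c-\alpha g)I$ on $\calU^\perp$. If $\norm{\Pi^\perp v}\le\norm{\Pi v}$, then
\[
    \norm{\Pi\widetilde v}\ge(c-\alpha g/4)\norm{\Pi v},\qquad
    \norm{\Pi^\perp\widetilde v}\le(c-3\alpha g/4)\norm{\Pi v}.
\]
So this cone condition persists, and $\norm{\Pi v}$ grows by a factor of at
least $e^{\alpha g/8}$ per step.

Let $W$ be the set of points at step $t'$ whose orbits stay in $\calK$ through
step $t''$, and fix a unit vector $u\in\calU$. By the expansion just proved, $W$
meets every line parallel to $u$ in a set of diameter at most
$e^{-\alpha g(t''-t')/8}$. Its volume is therefore at most
\[
    2^{n-1}v_{n-1}e^{-\alpha g(t''-t')/8}\le v_ne^{2n-\alpha g(t''-t')/8}.
\]
Multiplying by the density bound at step $t'$ finishes the proof.
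\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
For (i), put $\omega=g/100$, and let $t_0$ be the first step with
$\alpha t_0\ge S+\nu^{-1}\log(4000/g^2)$. From then until time $T$, we have
$\norm{E_t}\le\frac{g\omega}{40}e^{-\nu\alpha(t-t_0)}$. Since $S\ge S_0$, the
numbers $1$, $\log(1/\beta)$, $\alpha t'$ and $\nu^{-1}\log(2/\omega)$ are all
at most $CS$. We can therefore choose $t''$ with $\alpha t''\le CnpS/g$ so that
the bound in Lemma~\ref{lem:escape} is at most $\beta$. If $\alpha t''>T$, the
claim is vacuous for large $C_0$. Otherwise, with probability at least
$1-\beta$, some $t_1\in[t_0,t'']$ has $\norm{\Pi x^{(t_1)}}\ge\omega$, and
Lemma~\ref{lem:capture} applies.

For (ii), put $\omega=\beta/n$. By \eqref{eq:slab}, we have
$\norm{\Pi x^{(t_1)}}\ge\omega$ with probability at least $1-\beta$. Moreover,
$e^{-\nu(\alpha t_1-S)}\le(\beta\nu/n)^2\le g\omega/40$.
Lemma~\ref{lem:capture} again gives the claim.
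\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}

The entries of $V$ have modulus at most $3\delta_1$. The operator \eqref{eq:E}
acts by $V$ on diagonals and entrywise elsewhere, so
$\norm\calE\le3n\delta_1\le\eta/(50n)$. Consecutive $h_j$ differ by $\delta_2$,
and $h_k=1-\delta_1/10$. The $\mu_{b_j}$ lie in $[1-2\delta_1,1-\delta_1]$, and
\[
    \mu_{b_j}-\mu_{b_{j+1}}\ge(1-\delta_1)\delta_2-\delta_3\ge\delta_2/2 .
\]
This proves (i).

For (ii), write $M(P)=H-P-\calE(P)$ with $H=\diag(\mu+V\mu)$. The definitions of
$\mu_{b_j}$ and $V_{a_jw}$ give
\[
    H_{a_ja_j}=h_j-\sigma\gamma,\qquad H_{b_jb_j}=h_j-\gamma,\qquad
    H_{ww}\le\tfrac12 .
\]
Both $P$ and $\calE(P)$ are block diagonal with respect to
$\calC_1,\dots,\calC_k,\spn(w)$. On the planes $\calC_j$ with $j\ge i$, the only
possibly nonzero entry of $P+\calE(P)$ is
$\calE(P)_{a_ia_i}=\delta_3(b_{i-1}^\top y_{i-1})^2$. This gives the formula on
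$\calC_i$ and the bound on the later planes.

On $\calC_j$ with $j<i$, the coupling $V_{a_jb_j}$ contributes
$\delta_1(\norm{y_j}^2I-y_jy_j^\top)$ to $\calE(P)$. The $\delta_3$ terms are
diagonal and nonnegative, and $V_{a_ja_j}$ contributes at least $-8\gamma I$.
Hence, on this plane,
\[
    M(P)\preceq\big(1-\delta_1\norm{y_j}^2+8\gamma\big)I
    -(1-\delta_1)y_jy_j^\top
    \preceq(1-5k\delta_2+8\gamma)I\preceq(h_i-\delta_2)I .
\]
Finally, $M(P)_{ww}\le\frac12+12k\delta_1\le h_i-\delta_2$.

For (iii), let $s$ be $\mu$ with its entries at $u_1,\dots,u_{i-1}$ replaced by
zero. Then $M_i^*=\diag(s+Vs)$. The vector $s$ vanishes at every $a_j$, and each
nonzero entry of $V$ has some $a_j$ as an index. Thus $Vs$ vanishes at every
$b_j$ and at $w$, while its other entries are at most $3n\delta_1<0.01$. The
claim follows from (i). \qed

\subsection{Proof of Lemma~\ref{lem:exit}}

Take $\calU=\spn(b_i)$ and $m=h_i-\gamma$. By Lemma~\ref{lem:blocks}(ii), the
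matrix $M(P_t)+D(x^{(t)})$ has the eigenpair $(m,b_i)$ and is at most
$(m+d_t)I$ on $\calU^\perp$. Here $d_t=\gamma$ for $\sigma=0$. For $\sigma=1$ we
may take $d_t=8\gamma\tau_t^2$, since
$\norm{D(x)}\le2\gamma\norm{\Pi^\perp x}^2$. While $\tau_t\le1$,
Lemma~\ref{lem:angle} gives
$\tau_{t+1}\le(1+2\alpha d_t)\tau_t+8\alpha\norm{E_t}$. Consequently,
\[
    \tau_t\le\zeta\exp\Big(2\alpha\sum_{s=t_*}^{t-1}d_s\Big)
\]
as long as the preceding tangents are at most $1$.

We argue by induction on $t$ in the stated range. For $\sigma=0$, the right side
is at most $\zeta e^{2\gamma\alpha t}\le\sqrt\zeta$. For $\sigma=1$, suppose that
the preceding tangents are at most $3\zeta$. The exponent is then at most
$144\gamma\zeta^2\alpha t\le1$, so $\tau_t\le3\zeta\le\sqrt\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:as}}

For $\sigma=1$ the decoys are degenerate saddles, so results on avoiding strict
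saddles do not apply. We prove by induction that each column converges
geometrically to $x_i^*$ or $-x_i^*$, almost surely. It suffices to control the
distance to the pair, since one step moves a column by less than $1/2$ and its
sign then stabilizes.

Condition on earlier columns that converge geometrically. By \eqref{eq:lip},
$E_t=M_t-M_i^*$ tends to zero geometrically. We may thus use
Lemma~\ref{lem:lock}(i) with $\bM_t=M_i^*$, $T=\infty$, $\nu$ small, and $S$
large, and let $\beta\to0$. For $i>k$, Lemma~\ref{lem:blocks}(iii) shows that
$\spn(u_i)$ dominates at level $-\lambda_i$. The domination is flat, which
proves the claim for these columns.

Let $i\le k$ and $m=h_i-\gamma$. By Lemma~\ref{lem:blocks}(ii), we have
$M_i^*=mI$ on $\calC_i$, and $\calC_i$ dominates. Almost surely, the column
therefore approaches $\calC_i$ geometrically, and its coordinates $y=a_i^\top x$
and $z=b_i^\top x$ eventually satisfy $r^2:=y^2+z^2\ge1/2$. For some $q<1$,
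\[
    \widetilde y=(c+\alpha\kappa_{a_i}y^2)y+O(q^t),\qquad
    \widetilde z=cz+O(q^t),\qquad c=1+\alpha(m-r^2).
\]
Define $\phi\in[0,\pi/2]$ by $\tan\phi=|y/z|$. Without the error terms, one step
multiplies $\tan\phi$ by at least $1+\frac13\alpha\kappa_{a_i}\sin^2\phi$. Hence,
for some $c_*>0$ and all large $t$,
\begin{equation}\label{eq:phi}
    \phi_{t+1}\ge\phi_t+c_*\sin^3\phi_t\cos\phi_t-O(q^t).
\end{equation}
It follows that $\phi_t$ converges, and that its limit is $0$ or $\pi/2$. If the
limit is $\pi/2$, then \eqref{eq:phi} eventually contracts $\pi/2-\phi_t$ by a
fixed factor, up to $O(q^t)$. If the limit is $0$, summing \eqref{eq:phi} from
$t$ to infinity gives $\phi_t=O(q^t)$. In both cases the convergence is
geometric.

Up to a geometrically small error, the length therefore obeys
$\widetilde r=r(1+\alpha(m-(1-\kappa')r^2))$, with $\kappa'=\kappa_{a_i}$ in the
first case and $\kappa'=0$ in the second. With $r_*^2=m/(1-\kappa')$, this map
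multiplies $r-r_*$ by $1-\alpha(1-\kappa')r(r+r_*)\in[0,1-\alpha/2]$. Since
$m/(1-\kappa_{a_i})=h_i$, the column converges geometrically either to
$\pm x_i^*$ or to $x^\circ=\pm\sqrt m\,b_i$.

It remains to exclude the second alternative. At $x^\circ$, the Jacobian
\eqref{eq:jac} tends to $J=I+\alpha(M_i^*-mI-2mb_ib_i^\top)$, which satisfies
$0\preceq J\preceq I$ and $Ja_i=a_i$. Take a rational $q<1$ close to $1$ and an
integer $t_0$ such that $\norm{E_t}\le q^t$ for $t\ge t_0$. Let $W_{q,t_0}$ be
the set of points at step $t_0$ whose orbits satisfy
$\norm{x^{(t)}-x^\circ}\le q^t$ for all $t\ge t_0$. The difference of two such
orbits obeys $v^{(t+1)}=(J+F_t)v^{(t)}$ with $\norm{F_t}\le Cq^t$. Let $t_0$ be
so large that $\sum_{t\ge t_0}Cq^t\le1/4$. If $v^{(t_0)}$ is parallel to $a_i$,
then for all $t\ge t_0$,
\[
    \norm{v^{(t)}}\le e^{1/4}\norm{v^{(t_0)}},\qquad
    |a_i^\top v^{(t)}|\ge\big(1-\tfrac14e^{1/4}\big)\norm{v^{(t_0)}} .
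\]
Since $v^{(t)}\to0$, this forces $v^{(t_0)}=0$. Thus the closed set $W_{q,t_0}$
meets each line parallel to $a_i$ at most once, and has measure zero. By
Lemma~\ref{lem:escape}, $x^{(t_0)}$ has a density. A countable union over $q$,
$t_0$ and the sign shows that the second alternative has probability zero. \qed

\appendix

\section{Proof of Lemma~\ref{lem:bounded}}
\label{app:bounded}

We have $\fnorm{A+X_iX_i^\top}\le\sqrt n+4p\le5n$, which gives the bound on
$\calE$. Thus $G=\calL(A+X_iX_i^\top)$ differs from $X_iX_i^\top$ by at most
$1.1$ in norm. The bounds on $M_t$ follow by applying this to at most $p-1$
columns.

The matrix $N=I-\alpha G$ satisfies $0\preceq N\preceq(1+1.1\alpha)I$. For
$j\le i$ and $s=\norm{x_j}^2\le4$,
\[
    \norm{Nx_j}^2\le(1+1.1\alpha)\,x_j^\top Nx_j
    \le(1+1.1\alpha)\,s\,(1+1.1\alpha-\alpha s).
\]
The right side is increasing in $s\in[0,4]$, and its value at $s=4$ is
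$4(1+1.1\alpha)(1-2.9\alpha)\le4$. The case $j=i$ covers TriOFM, and the case
$i=p$ covers OFM. \qed

\section{Proof of Proposition~\ref{prop:ofm}}
\label{app:ofm}

As in~\cite{Jain17}, we control the smallest singular value $s$ of $X$ and then
use descent. Put $P=XX^\top$ and $B=-A-\calE(A+P)$. By Lemma~\ref{lem:bounded},
we have $0.4I\preceq B\preceq1.1I$ and $\alpha\norm P\le0.08$. One step of
\eqref{eq:ofm} is
\[
    \widetilde X=\big(I+\alpha B(I-\alpha P)^{-1}\big)(I-\alpha P)X .
\]
Since $\norm{(I-\alpha P)^{-1}-I}\le0.09$, the first factor has smallest singular
value at least $1+0.3\alpha$. The function $s\mapsto s(1-\alpha s^2)$ is
increasing for $\alpha s^2\le0.08$, and it maps the singular values of $X$ to
those of $(I-\alpha P)X$. Hence
\[
    \widetilde s\ge(1+0.3\alpha)(1-\alpha s^2)s
    \ge\min\{1/3,\ (1+\alpha/6)s\}.
\]

By \eqref{eq:slab}, with probability at least $1-\eta$, each initial column has
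distance at least $\eta/n^2$ from the span of the others. The reciprocals of
these distances are the row norms of $(X^{(0)})^{-1}$, so initially
$s\ge\eta n^{-5/2}$. Thus $s\ge1/3$ whenever $\alpha t\ge C\log(n/\eta)$.

Put $G=\calL(A+P)$. On the convex set of matrices whose columns have norm at most
$2$, the second derivative of $f/4$ in a direction $Z$ is
\[
    \langle Z,GZ\rangle
    +\tfrac12\big\langle XZ^\top+ZX^\top,\calL(XZ^\top+ZX^\top)\big\rangle
    \le14n\fnorm Z^2 .
\]
Since $14n\alpha\le1$, every step satisfies
$f(\widetilde X)\le f(X)-2\alpha\fnorm{GX}^2$. Once $s\ge1/3$, we have
$\fnorm{GX}^2\ge\fnorm G^2/9\ge f(X)/10$, so $f$ contracts by a factor
$1-\alpha/5$ per step. The proposition follows from $f(X^{(0)})\le26n^2$. \qed

\end{document}
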